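# Minimax movement regret of black-box optimization for general kernels and switching costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many black-box systems, changing the input is costly. When the objective may vary over time, optimal regret rates under such movement costs are known for independent arms and for Lipschitz losses, but not for the correlated arms of Bayesian optimization. We determine the minimax movement regret against an oblivious adversary, up to logarithmic factors, for every symmetric convex loss class that contains a nonzero constant and every bounded cost that obeys the triangle inequality. This covers kernel, affine and Hölder classes, with modular, Euclidean or asymmetric costs. The answer is the value of a static design problem over priced pairwise comparisons. It is attained by an algorithm that we call Steered Comparison Routing (SCoRe). As applications, we obtain exact exponents for Matérn and Hölder classes. For a pipeline with $\nu$-Hölder losses, switching leaves the regret exponent unchanged exactly when at least $\nu$ variables can be changed for free.

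## 1 Introduction

Bayesian optimization (BO) saves evaluations by exploiting correlation: a kernel lets one measurement inform many inputs. In practice, the price of a measurement often depends on the previous input. A sensor must travel, a furnace must cool, and a data pipeline must rerun every stage after the first one that was modified.

Lin, Miano and Dyer (2021) formalized the pipeline case through the *movement regret*, which adds switching costs to ordinary regret. Their algorithm joins a Gaussian process surrogate to an adversarial bandit method for movement costs. Their work raises a basic question. For given correlations and given costs, what is the best possible trade-off between optimizing and moving?

If the objective is fixed and the noise is independent, a learner can move rarely by collecting many samples at each stop. This fails once the system drifts, because measurements taken far apart in time are no longer comparable. We answer the question in the adversarial model, which allows such drift and is the standard model for bandits with movement costs.

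The answer has a simple form. Suppose that one could buy noisy measurements of $f(z)-f(z')$, each at the cost of moving from $z$ to $z'$ plus the average suboptimality of the two points. The minimax regret is governed by the cheapest collection of such comparisons that certifies a near-minimizer, for the worst $f$ in the class.

**Summary of Contributions.** (*i*) Section 3 presents SCoRe, which applies to any symmetric convex class and any cost satisfying the triangle inequality. (*ii*) Section 4 defines the comparison complexity $\mathcal C_T$ and proves that it characterizes the minimax movement regret, separately for each class and each cost (Theorem 1). (*iii*) Section 5 evaluates $\mathcal C_T$ for all kernels under uniform switching costs, and for smooth functions under Euclidean and modular costs (Theorem 2). All proofs are in Supp. A.

## 2 Background and Related Work

### 2.1 Bayesian Optimization

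For objectives in the unit ball of a reproducing kernel Hilbert space (RKHS), regret is usually expressed through the maximum information gain $\gamma_T$ (Srinivas et al., 2010). Without movement costs, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable even for adversarial losses (Iwazaki, 2026; see also Zhang et al., 2026). Ma and Scarlett (2026) prove a nearly matching lower bound for general kernels. For the Matérn-$\nu$ kernel in dimension $D$, the rate is $T^{(\nu+D)/(2\nu+D)}$.

### 2.2 Bandits with Movement Costs

For $K$ independent arms and unit switching costs, the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$. The upper bound comes from *blocking*, which holds each action for a fixed number of rounds (Arora et al., 2012). The lower bound is due to Dekel et al. (2014), and Gan (2026) determined the logarithmic factor.

Koren et al. (2017a,b) introduced the slowly moving bandit algorithm. They found the rate for independent arms in any metric, and for losses that are Lipschitz in that metric. Cesa-Bianchi et al. (2026) settled feedback graphs with unit costs. These results do not exploit linear dependence between arms or higher smoothness.

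### 2.3 Related work

For a fixed objective, Lin et al. (2021) state a movement regret bound of $\tilde O(T^{2/3}+\gamma_T\sqrt T)$. In the same stochastic setting, Chen and Al Kontar (2024) reduce movement by visiting each batch along a short tour. For adversarial kernel losses, blocking gives $\tilde O(\min_n\{n+T\sqrt{\gamma_n/n}\})$, but it ignores the structure of the cost. Without movement costs, Foster et al. (2022) give a general complexity measure for adversarial decision making.

Several of our ingredients have predecessors.

- The lower bound uses the multi-scale random walk of Dekel et al. (2014).
- Reacting within a block, so that the saved loss pays for estimator variance, appears in Gan (2026) and in Cesa-Bianchi et al. (2026), whose term *steering* we adopt. Gan also uses random cyclic shifts.
- Optimizing the design and the estimator jointly follows Lattimore and Szepesvári (2020).
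- Designs priced by regret appear in Wagenmaker et al. (2021), and designs under baseline drift in Kim et al. (2025).

The new elements are the complexity measure, its conversion into bounded estimation weights for an arbitrary class, and the routing of these weights at their nominal cost.

## 3 Steered Comparison Routing (SCoRe)

### 3.1 Problem Setup

Let $\mathcal X$ be a set of $K\ge2$ inputs, let $T\ge2$, and put $L=\lfloor\log_2T\rfloor+1$. Our bounds involve $K$ only through $\ln K$, so continuous domains can be discretized.

**Assumption 1.** *The class $\mathcal F\subset[-1,1]^{\mathcal X}$ is nonempty, compact, convex and symmetric ($\mathcal F=-\mathcal F$). The cost $c:\mathcal X^2\to[0,1]$ satisfies $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$. Both are known to the learner.*

The cost may be asymmetric and may vanish between distinct points. An example is the cost of a pipeline with $N$ modules,
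$$c(x,x')=\sum_{m=1}^N c_m\mathbf 1\{x_{1:m}\ne x'_{1:m}\},\qquad c_m\ge0,\quad \sum_m c_m\le1,\tag{1}$$
where $x_{1:m}$ denotes the variables of the first $m$ modules.

An adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. In round $t$ the learner plays $x_t$ and observes $y_t\in[-1,1]$. Given $x_t$ and everything drawn before it, $y_t$ has mean $f_t(x_t)$. The movement regret is
$$R_T^+=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)+\sum_{t=2}^Tc(x_{t-1},x_t)\Big]-\min_x\sum_{t=1}^Tf_t(x).$$
Let $R_T^*$ be its minimax value, with the worst case taken over losses and noise.

An *edge* is an ordered pair $e=(z,z')$, with loops allowed. Write
$$\nabla h(e)=h(z)-h(z'),\qquad \bar h(e)=\tfrac12\big(h(z)+h(z')\big).$$
A *plan* $\mu$ assigns nonnegative weights to edges so that inflow equals outflow at each point. Its mass is $|\mu|=\sum_e\mu_e$. For a distribution $q$ on $\mathcal X$, write $\langle g,h\rangle_q=\sum_xq(x)g(x)h(x)$.

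### 3.2 Algorithm

SCoRe takes a parameter $\epsilon\ge1/T$ and sets
$$\eta=\frac1{2^{14}L\epsilon T},\qquad B=\Big\lfloor\frac1{4L\epsilon}\Big\rfloor .$$
If $B=0$, it stays at one point throughout. Otherwise it works in blocks of $B$ rounds, padding the last block with zero losses and observations. It keeps a distribution $q$, initially uniform, and runs three steps in each block.

**Step 1) Design Phase.** The variables are a plan $\mu$ of mass $1/2$ and a vector $\theta_x\in\mathbb R^{\mathcal X^2}$ for each $x$. They must satisfy
$$4\eta|\theta_x(e)|\le\mu_e,\qquad g(x)-g(x')-\langle\theta_x-\theta_{x'},\nabla g\rangle\le8\epsilon\tag{2}$$
for all $e,x,x'$ and all $g\in\mathcal F$. Define $w(e)\in\mathbb R^{\mathcal X}$ by $w_x(e)=\theta_x(e)/\mu_e$, with $0/0=0$. Define the *load* $a_e$ by
$$\alpha_e=64L\eta\|w(e)\|_q^2,\qquad a_e=\alpha_e+4\eta\|w(e)\|_\infty .$$
Choose $(\mu,\theta)$ to minimize
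$$\max_{g\in\mathcal F}\sum_e\mu_e\big(\bar g(e)-\langle q,g\rangle\big)+\sum_e\mu_ec(e)+\sum_e\mu_ea_e.\tag{3}$$
Each of the three terms is nonnegative. The program is convex and has $O(K^3)$ variables. For an RKHS ball it is a second-order cone program.

**Step 2) Routing Phase.** Decompose $\mu=\sum_Z\pi_Z\mathbf 1_Z$ into simple directed cycles $Z$. From each edge of each $Z$, form the walk of $B$ steps around $Z$. Cut each walk from left to right into *routes*, each time taking the longest piece that has total load at most $1$ or is a single edge.

Select one route, giving probability $\pi_Z$ to each route obtained from $Z$, counted with multiplicity. With the remaining probability, select the empty route. Assign the edges of the selected route to cyclically consecutive rounds of the block, starting at a uniformly random round. A round that receives an edge $e_t$ is *active*. In all other rounds, play a single resting point drawn independently from $q$.

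**Step 3) Steering Phase.** Sort the edges into $L$ groups, according to which of the intervals
$$(4^{-1},\infty),\ (4^{-2},4^{-1}],\ \dots,\ [0,4^{1-L}]$$
contains $\alpha_e$. Write $s\sim t$ for active rounds of the current block whose edges share a group. In an active round with $e_t=(z,z')$, set
$$m_t=-4L\eta\sum_{s<t,\ s\sim t}\langle w(e_s),w(e_t)\rangle_q\,Y_s .$$
With probability $(1+m_t)/2$, play $z$ and record $Y_t=2y_t/(1+m_t)$. Otherwise play $z'$ and record $Y_t=-2y_t/(1-m_t)$. At the end of the block, update
$$\hat\ell=\sum_{t\text{ active}}w(e_t)Y_t,\qquad q(x)\leftarrow\frac{q(x)e^{-\eta\hat\ell(x)}}{\sum_{x'}q(x')e^{-\eta\hat\ell(x')}}.$$

## 4 Algorithmic Analysis

We bound the ordinary regret and the movement cost in turn, and then show that their sum cannot be improved. For $f\in\mathcal F$, let $x_f$ be its first minimizer in a fixed ordering, and let $\Delta_f=f-f(x_f)$.

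**Definition 1. Comparison Complexity.** *The price, energy and width of a plan are*
$$P_f(\mu)=\sum_e\mu_e\big(\bar\Delta_f(e)+c(e)\big),\qquad \mathcal E_\mu(h)=\sum_e\mu_e\nabla h(e)^2,$$
$$\sigma_\mu(x,x')=\max\{h(x)-h(x'):h\in\mathcal F,\ \mathcal E_\mu(h)\le1\}.$$
*The comparison complexity is*
$$\mathcal C_T=\sup_{f\in\mathcal F}\ \inf_{|\mu|\le T}\Big\{P_f(\mu)+T\max_x\big[\sigma_\mu(x,x_f)-\Delta_f(x)\big]\Big\}.\tag{4}$$

For an RKHS ball, $\sigma_\mu(x,x')$ is within a factor $\sqrt2$ of the Gaussian process posterior standard deviation of $f(x)-f(x')$ after $\mu_e$ unit-noise measurements of each difference. The second term of (4) is therefore $T$ times the largest improvement that a confidence bound still allows. Both terms are nonnegative.

Lemmas 1–3 assume $\epsilon\ge(1+\mathcal C_T)/T$ and $B\ge1$.

### 4.1 Optimization Accuracy

**Lemma 1. Value of the Design.** *For every $q$, the constraints (2) are feasible and the minimum of (3) is at most $L\epsilon$.*

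**Lemma 2. Ordinary Regret Bound.** *SCoRe is well defined, and for every $x$,*
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(x)\big)\le(2^{14}\ln K+10)L\epsilon T .$$

**Remark 1.** A route may repeat one comparison many times. If the loss difference persists, these measurements are correlated, and the second moment of $\hat\ell$ grows quadratically in their number. Steering profits from the same persistence and cancels the cross terms. The comparisons then count as if they had been sampled independently.

### 4.2 Analysis of Cost Efficiency

**Lemma 3. Cumulative Switching Cost.** *SCoRe satisfies $\mathbb E\sum_tc(x_{t-1},x_t)\le50L\epsilon T$.*

For the converse, the class must allow its baseline to shift.

**Assumption 2.** *$\mathcal F$ contains a constant function $\kappa>0$.*

This holds for Hölder and Matérn balls on a cube, and for any kernel with an added constant term.

**Lemma 4. Lower Bound.** *Under Assumptions 1 and 2, every algorithm has worst-case movement regret at least $\kappa\,\mathcal C_T/(96L^2)-3$. This holds even with noiseless observations and with losses $f_t=g+b_t$, where $g$ is fixed and the $b_t$ are scalars.*

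Take $\epsilon=(1+\mathcal C_T)/T$. If $B=0$, standing still has regret at most $2T\le8L\epsilon T$. Otherwise Lemmas 2 and 3 apply. Together with Lemma 4, this gives the main result.

**Theorem 1. Minimax Movement Regret.** *Under Assumptions 1 and 2,*
$$\frac{\kappa\,\mathcal C_T}{96L^2}-3\ \le\ R_T^*\ \le\ (2^{14}\ln K+60)\,L\,(1+\mathcal C_T).$$
*SCoRe attains the upper bound, which needs only Assumption 1.*

**Remark 2.** The theorem holds for each pair $(\mathcal F,c)$, with no hidden dependence on dimension or kernel. It also identifies the hardest environments. Up to logarithms, an arbitrarily changing objective is no harder than one fixed objective observed on a drifting baseline.

**Remark 3.** Independent Gaussian noise of fixed variance costs an extra factor $O(\sqrt L)$ in the upper bound. To see this, condition the noise to have size $O(\sqrt L)$, which keeps it centered, and rescale the observations. The lower bound persists, since a learner can add noise itself.

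## 5 Applications

### 5.1 Arbitrary kernels with a uniform switching cost

Let $\mathcal F$ be the unit ball of a kernel with features $\|\phi(x)\|\le1$. The information gain of $n$ comparisons is
$$\bar\gamma_n=\tfrac12\max_{e_1,\dots,e_n}\ln\det\Big(I+\sum_i\nabla\phi(e_i)\nabla\phi(e_i)^\top\Big).$$

**Corollary 1.** *Let $c=\lambda\mathbf 1\{x\ne x'\}$ with $\lambda\in[0,1]$, and let $U_T=\min_{1\le n\le T}\{\lambda n+T\sqrt{\bar\gamma_n/n}\}$. For a universal constant $C$,*
$$U_T/(C\sqrt L)-1\le\mathcal C_T\le C(U_T+L).$$

Thus, when all switches cost the same, a rate of the blocking form is optimal for every kernel satisfying Assumption 2.

### 5.2 Smooth functions and multi-stage pipelines

Let $\mathcal X=[0,1]^D$ and $\nu>0$. We consider the unit balls of three spaces:

- the Hölder space of order $\nu$;
- the RKHS of the Matérn kernel $k_\nu$;
- the RKHS of the *pipeline kernel* $\frac1N\sum_mk_\nu(x_{1:m},x'_{1:m})$, in which each stage contributes a term depending on the variables used so far.

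For a nonzero cost (1), write $x=(u,v)$. Here $u$ collects the $D_1\ge1$ variables up to the last module with $c_m>0$, and $v$ collects the remaining $D_0=D-D_1$ free variables. Define
$$\mathsf r(\vartheta)=\frac{2\nu+D-\vartheta}{3\nu+D-\vartheta}.$$

**Theorem 2. Exact Exponents.** *Fix the class and the cost, and let $\tilde\Theta$ hide constants and powers of $\log T$.*

*(a) Let $c(x,x')=(\|x-x'\|/\sqrt D)^\beta$ for $x\ne x'$, with $\beta\in[0,1]$. For all three classes,*
$$R_T^*=\tilde\Theta\big(T^{\mathsf r(\min\{\beta,\nu\})}\big).$$

*(b) Let $c$ be the modular cost (1). For the Hölder and pipeline classes,*
$$R_T^*=\tilde\Theta\big(T^{\mathsf r(\min\{D_0,\nu\})}\big)=\tilde\Theta\Big(T^{\frac{\nu+D}{2\nu+D}}+T^{\frac{2\nu+D_1}{3\nu+D_1}}\Big).$$
*For the Matérn class the same upper bound holds, and it is tight if $D_0=0$ or $D_0\ge\nu$.*

**Remark 4. Comparison with earlier rates.** The exponent without costs is $\mathsf r(\nu)$, and blocking gives $\mathsf r(0)$. Blocking is therefore polynomially suboptimal whenever $\beta>0$ or $D_0>0$. The case $\nu=\beta=1$ recovers the rate $T^{(D+1)/(D+2)}$ of Koren et al. (2017b).

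The imaging pipeline of Lin et al. (2021) has $D=7$ and $D_0=3$. With $\nu=5/2$, the term $\gamma_T\sqrt T$ is superlinear and blocking gives $T^{24/29}$. The optimal rate is $T^{19/24}$, the same as if switching were free.

## 6 Discussion

Correlation and movement interact through one static quantity, the price of the comparisons needed to certify a near-minimizer. Finding the rate for a new kernel or cost hierarchy thus becomes a problem in experimental design.

The bounds differ by logarithmic factors, and they assume known costs and an oblivious adversary. The lower bound uses drift and does not apply to a fixed objective with independent noise. The design program has size polynomial in $K$, which is large for fine grids. Finally, for the plain Matérn kernel with $0<D_0<\nu$, Theorem 1 characterizes the rate, but we have not evaluated it in closed form.

# Supplementary Materials

## A Technical Preliminaries and Proofs

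### A.1 Proofs of the general bounds

We first turn small width into estimation weights that are bounded on every edge.

**Lemma 5.** *Let $\epsilon>\mathcal C_T/T$, $V=\epsilon^2T$, $f\in\mathcal F$ and $\omega=1+\Delta_f/\epsilon$. There is a plan $\rho$ with $|\rho|=1$ and $P_f(\rho)\le\epsilon$ such that every $x$ with $\Delta_f(x)\le\epsilon$ has a vector $\theta_x$ satisfying*
$$\max_{g\in\mathcal F}\big|g(x)-g(x_f)-\langle\theta_x,\nabla g\rangle\big|\le4\epsilon,\qquad\sum_e\frac{\theta_x(e)^2}{\rho_e}\le16V,\qquad|\theta_x(e)|\le16V\bar\omega(e)\rho_e .$$

*Proof.* By (4), some plan $\mu$ with $|\mu|\le T$ has $P_f(\mu)\le\epsilon T$ and $\sigma_\mu(x,x_f)\le\epsilon\omega(x)$ for all $x$. Add weight to the loop at $x_f$ until $|\mu|=T$, and set $\rho=\mu/T$.

*Duality.* For $\psi$ supported on the support of $\mu$, let $\|\psi\|^2=\sum_e\psi(e)^2/\mu_e$. The infimum over $\psi$ of $\|\psi\|-\langle\psi,\nabla g\rangle$ is $0$ if $\mathcal E_\mu(g)\le1$, and $-\infty$ otherwise. Since $\mathcal F$ is compact and convex, the minimax theorem gives
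$$\min_\psi\Big\{\|\psi\|+\max_{g\in\mathcal F}\big[g(x)-g(x_f)-\langle\psi,\nabla g\rangle\big]\Big\}=\sigma_\mu(x,x_f).$$
Write $G=g-g(x_f)$. By symmetry of $\mathcal F$, a minimizer $\psi_x$ satisfies, for all $g\in\mathcal F$,
$$|G(x)-\langle\psi_x,\nabla g\rangle|\le\epsilon\omega(x),\qquad\sum_e\psi_x(e)^2/\rho_e\le V\omega(x)^2.\tag{5}$$

*Truncation.* Split $\psi_x=\psi_x'+\psi_x''$, where $\psi'_x$ keeps the entries with $|\psi_x(e)|\le4V\omega(x)\bar\omega(e)\rho_e$. By (5),
$$\sum_e2\bar\omega(e)|\psi_x''(e)|\le\frac1{2V\omega(x)}\sum_e\frac{\psi_x(e)^2}{\rho_e}\le\frac{\omega(x)}2 .$$
Define $M_{xz}=\sum_{z'}\big(\psi''_x(z,z')-\psi''_x(z',z)\big)$. Then $\langle\psi_x'',\nabla g\rangle=(MG)(x)$ and $\sum_z|M_{xz}|\omega(z)\le\omega(x)/2$.

*Rerouting.* The series $S=\sum_{k\ge0}M^k=(I-M)^{-1}$ therefore converges, with $\sum_z|S_{xz}|\omega(z)\le2\omega(x)$. Set $\theta_x=\sum_zS_{xz}\psi'_z$. By (5),
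$$\big|((I-M)G)(z)-\langle\psi_z',\nabla g\rangle\big|\le\epsilon\omega(z)\quad\text{for all }z .$$
Applying $S$ gives $|G(x)-\langle\theta_x,\nabla g\rangle|\le2\epsilon\omega(x)$. The triangle inequality gives
$$\Big(\sum_e\theta_x(e)^2/\rho_e\Big)^{1/2}\le2\sqrt V\,\omega(x),\qquad|\theta_x(e)|\le8V\omega(x)\bar\omega(e)\rho_e.$$
Finally, $\omega(x)\le2$ when $\Delta_f(x)\le\epsilon$. ∎

**Proof of Lemma 1.** The feasible set is compact and convex. On it,
$$\mu_ea_e=64L\eta\sum_xq(x)\frac{\theta_x(e)^2}{\mu_e}+4\eta\max_x|\theta_x(e)|$$
is convex. It is also continuous, because it is $O(\mu_e)$ by (2). The expression maximized in (3) is linear in $g$. By the minimax theorem, it suffices to find, for each fixed $g=f$, a feasible point of value at most $L\epsilon$.

Let $J=\lceil\log_2(2/\epsilon)\rceil$. Since $1/T\le\epsilon\le1/8$, we have $2\le2^J\epsilon<4$ and $J+1\le2L$. For $0\le j\le J$, apply Lemma 5 to $2^{-j}f$, which has the same minimizer $x_f$. This yields $\rho^j$, $\omega_j$ and $\theta^j_x$. Set
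$$\mu=\sum_j2^{-j-2}\rho^j,$$
and add weight to the loop at $x_f$ until the mass is $1/2$. Let $j(x)$ be the least $j$ with $\Delta_f(x)\le2^j\epsilon$, and set $\theta_x=\theta_x^{j(x)}$.

The second constraint in (2) follows from Lemma 5. For the first, note that $\omega_j\le1+2^{1-j}/\epsilon\le6\cdot2^{-j}/\epsilon$. Hence $|\theta_x(e)|\le384\,\epsilon T\mu_e\le\mu_e/(4\eta)$.

At $g=f$, the first two terms of (3) sum to $P_f(\mu)-\frac12\langle q,\Delta_f\rangle$, and
$$P_f(\mu)\le\tfrac14\sum_jP_{2^{-j}f}(\rho^j)\le L\epsilon/2 .$$
Since $2^{j(x)}\epsilon\le\epsilon+2\Delta_f(x)$, we have
$$\sum_e\theta_x(e)^2/\mu_e\le2^{j(x)+2}\cdot16V\le64\epsilon T\big(\epsilon+2\Delta_f(x)\big).$$
Therefore $\sum_e\mu_e\alpha_e\le\epsilon/4+\frac12\langle q,\Delta_f\rangle$. Lastly, $\sum_e\rho^j_e\bar\omega_j(e)\le2$, so
$$4\eta\sum_e\max_x|\theta_x(e)|\le4\eta\cdot32V\cdot2L=\epsilon/64.$$
The terms in $\langle q,\Delta_f\rangle$ cancel. The total is at most $L\epsilon/2+\epsilon/4+\epsilon/64\le L\epsilon$. ∎

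**Proof of Lemma 2.** Fix a block and condition on the history before it.

*The route distribution exists.* Two consecutive routes of a walk have total load above $1$. A walk of load $A$ thus yields at most $1+2A$ routes. The $|Z|$ walks around a cycle $Z$ together use each of its edges exactly $B$ times. By Lemma 1, the route probabilities sum to at most
$$|\mu|+2B\sum_e\mu_ea_e\le\tfrac12+2BL\epsilon\le1 .$$
Each edge occurrence of the selected route lands on a given round with probability $1/B$. Hence, for every round $t$ of the block,
$$\Pr(t\text{ is active and }e_t=e)=\mu_e.\tag{6}$$

*The steering probabilities exist.* We show by induction that $|m_t|\le1/2$, which implies $|Y_t|\le4$. On a single-edge route, $m_t=0$. On any other route, $\sum_s\alpha_{e_s}\le1$, and the induction hypothesis gives
$$|m_t|\le\tfrac14\sum_{s<t,\ s\sim t}\sqrt{\alpha_{e_s}\alpha_{e_t}}.$$
In each group but the last, $\alpha_{e_t}\le4\alpha_{e_s}$, so the right side is at most $1/2$. In the last group it is at most $B4^{-L}\le1/2$.

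Moreover, $\eta\|\hat\ell\|_\infty\le\sum_t4\eta\|w(e_t)\|_\infty\le1$. This follows from the load bound, or from (2) for a single edge.

*Steering pays for the second moment.* Given everything drawn before the action in an active round, $Y_t$ has mean $\nabla f_t(e_t)$, and $f_t(x_t)$ has mean $\bar f_t(e_t)+\frac12m_t\nabla f_t(e_t)$. By (6), summing over the block,
$$\mathbb E\,\hat\ell(x)=\sum_t\langle\theta_x,\nabla f_t\rangle,\tag{7}$$
$$\mathbb E\sum_t\big(f_t(x_t)-\langle q,f_t\rangle\big)=\sum_t\sum_e\mu_e\big(\bar f_t(e)-\langle q,f_t\rangle\big)+\mathbb E\sum_{t\text{ active}}\tfrac12m_tY_t.$$
Let $H_t=w(e_t)Y_t$, and let $\hat\ell^{\,i}$ be the sum of the $H_t$ in group $i$. Expanding squares and using $\|\hat\ell\|_q^2\le L\sum_i\|\hat\ell^{\,i}\|_q^2$ gives
$$\sum_t\tfrac12m_tY_t=-L\eta\Big(\sum_i\|\hat\ell^{\,i}\|_q^2-\sum_t\|H_t\|_q^2\Big)\le-\eta\|\hat\ell\|_q^2+\tfrac14\sum_t\alpha_{e_t}.$$
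By (6) and Lemma 1,
$$\mathbb E\sum_t\big(f_t(x_t)-\langle q,f_t\rangle\big)\le BL\epsilon-\eta\,\mathbb E\|\hat\ell\|_q^2.\tag{8}$$

*Summing over blocks.* By (2) and (7),
$$\sum_t\big(\langle q,f_t\rangle-f_t(x)\big)\le\mathbb E\big[\langle q,\hat\ell\rangle-\hat\ell(x)\big]+8\epsilon B.\tag{9}$$
Index the blocks by $b$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the standard exponential weights bound holds on every sample path:
$$\sum_b\big(\langle q_b,\hat\ell_b\rangle-\hat\ell_b(x)\big)\le\frac{\ln K}\eta+\eta\sum_b\|\hat\ell_b\|_{q_b}^2.$$
Add (8) and (9) over all blocks. The quadratic terms cancel, and the padded horizon is at most $2T$. The regret is thus at most $\ln K/\eta+2T(L+8)\epsilon$. Since $L\ge2$, the claim follows. ∎

**Proof of Lemma 3.** A block splits into at most three intervals. In each, the learner either rests or follows consecutive edges of the route. Entering an interval costs at most $1$.

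Along edges $(z_1,z_2),(z_2,z_3),\dots$, the $i$th point played is $z_i$ or $z_{i+1}$. The learner therefore never moves backward along the route. By the triangle inequality, its movement within the interval is at most the total cost of these edges.

By (6) and Lemma 1, the expected movement in a block is at most $3+BL\epsilon$. Since $1/B\le8L\epsilon$, the total is at most $2T\cdot25L\epsilon$. ∎

**Proof of Lemma 4.** Suppose an algorithm has movement regret at most $R$ on all sequences in $\mathcal F$ of the stated form. Then $R\ge0$. Extend the algorithm to real observations by clipping. Fix $f\in\mathcal F$, and put $s=\kappa/(8L)$ and $A=4/s$.

*The environments.* Let $t^-$ be $t$ minus the largest power of two dividing $t$. Following Dekel et al. (2014), set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim N(0,s^2)$. Each $W_t$ with $t\le T$ has variance at most $Ls^2$, so
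$$\Pr\big(\max_t|W_t|>\kappa/4\big)\le2Te^{-2L}\le1/T.$$
For $h\in\mathcal F$ and $\zeta\in\{-1,0,1\}$, let
$$g_\zeta=\big(f+\zeta(h-h(x_f))\big)/A.$$
Let $\mathbb P_\zeta$ be the law of the actions and observations when $y_t=g_\zeta(x_t)+W_t$. Note that $\mathbb P_0$ does not depend on $h$.

If $|W_t|\le\kappa/4$, then $g_\zeta+W_t$ is the sum of $(f+\zeta h)/A\in\frac12\mathcal F$ and a constant of size at most $\kappa/2$. It therefore lies in $\mathcal F$. The realized movement regret
$$\mathcal R_\zeta=\sum_t\Delta_{g_\zeta}(x_t)+\sum_{t\ge2}c(x_{t-1},x_t)$$
lies in $[0,3T]$, so $\mathbb E_\zeta\mathcal R_\zeta\le R+3$.

*The plan.* Put $x_0=x_f$. For $0\le k<L$, consider the closed walk
$$x_0\to x_{2^k}\to x_{2\cdot2^k}\to\dots\to x_{\lfloor T/2^k\rfloor2^k}\to x_0 .$$
These walks have at most $2T+L\le3T$ edges in total. Let $\mu$ be one third of their expected edge counts under $\mathbb P_0$. Then $\mu$ is a plan with $|\mu|\le T$. By the triangle inequality and $\Delta_f=A\Delta_{g_0}$, each walk has price at most $A\mathcal R_0+2$. Thus
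$$P_f(\mu)\le\tfrac L3\big(A(R+3)+2\big).\tag{10}$$

*The width.* Let $h\in\mathcal F$ satisfy $\mathcal E_\mu(h)\le1$. Set $y_0=f(x_f)/A$, which equals $g_\zeta(x_0)$ for every $\zeta$. Given the past and $x_t$, the observation $y_t$ is Gaussian with mean $y_{t^-}+g_\zeta(x_t)-g_\zeta(x_{t^-})$ and variance $s^2$. The edges $(x_{t^-},x_t)$ occur at distinct positions of the closed walks. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm1})=\frac{\mathbb E_0\sum_t\nabla h(x_{t^-},x_t)^2}{2s^2A^2}\le\frac3{32}.$$
By Pinsker's inequality, each of $\mathbb P_{\pm1}$ is within total variation $1/4$ of $\mathbb P_0$. They are thus within $1/2$ of each other.

Fix $x$, and let $\Gamma=h(x)-h(x_f)-\Delta_f(x)$. For every $z$,
$$\Delta_{g_1}(z)+\Delta_{g_{-1}}(z)\ge g_1(z)-g_1(x_f)+g_{-1}(z)-g_{-1}(x)=\frac{2\Delta_f(z)+\Gamma}A\ge\frac\Gamma A.$$
So $\mathcal R_1+\mathcal R_{-1}\ge T\Gamma/A$ on every action sequence. Both terms are nonnegative, and the measure $\min(\mathbb P_1,\mathbb P_{-1})$ has mass at least $1/2$. Integrating against it gives $T\Gamma\le4A(R+3)$. Maximizing over $h$ and $x$,
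$$T\max_x\big[\sigma_\mu(x,x_f)-\Delta_f(x)\big]\le4A(R+3).$$
Together with (10), this yields $\mathcal C_T\le3AL(R+3)=96L^2(R+3)/\kappa$. ∎

This proof does not use finiteness of $\mathcal X$. It applies unchanged to continuous losses on a cube, with Borel measures as plans.

### A.2 Bounds on the comparison complexity for common classes

The width $\sigma_\mu$ is symmetric, obeys the triangle inequality, and can only decrease as $\mu$ grows.

**Lemma 6.** *Let $0<\epsilon<1$, and let $r$ range over $2\epsilon,4\epsilon,\dots$, up to the first value that is at least $2$. Suppose that each $f\in\mathcal F$ has plans $\mu^r$ such that $\sigma_{\mu^r}(x,x_f)\le r/2$ whenever $\Delta_f(x)\le r$, and*
$$\sum_r\big(P_f(\mu^r)+\epsilon|\mu^r|\big)\le\epsilon T.\tag{11}$$
*Then $\mathcal C_T\le2\epsilon T$.*

*Proof.* The plan $\mu=\sum_r\mu^r$ has mass at most $T$ and price at most $\epsilon T$. For each $x$, the least $r\ge\Delta_f(x)$ satisfies $r/2\le\epsilon+\Delta_f(x)$. ∎

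For $\epsilon\ge1$ the conclusion is automatic, since the zero plan gives $\mathcal C_T\le2T$.

**Proof of Corollary 1.** Let $A_\mu=\sum_e\mu_e\nabla\phi(e)\nabla\phi(e)^\top$ and $\tau_\mu(e)^2=\nabla\phi(e)^\top(I+A_\mu)^{-1}\nabla\phi(e)$. Then $\tau_\mu(e)$ is the maximum of $\nabla h(e)$ subject to $\|h\|^2+\mathcal E_\mu(h)\le1$. Hence $\tau_\mu\le\sigma_\mu\le\sqrt2\,\tau_\mu$.

*Upper bound.* Let $n$ attain $U_T$, and put $\epsilon=C'(U_T+L)/T$ for a large constant $C'$. At level $r$, consider the edges $(x,x_f)$ with $\Delta_f(x)\le r$. Repeatedly add the one with the largest current $\tau$, splitting its unit weight equally between the two directions. Do this $m_r=\lceil40\bar\gamma_n/r^2\rceil\le n$ times.

The selected values $\tau_i\le2$ are nonincreasing. By the matrix determinant lemma, $\sum_i\ln(1+\tau_i^2)\le2\bar\gamma_n$. All final values therefore satisfy $\tau^2\le5\bar\gamma_n/m_r$, so $\sigma\le r/2$. (If $\bar\gamma_n=0$, all widths vanish.) The left side of (11) is at most
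$$\sum_rm_r(\lambda+2r)=O\big(L+\lambda n+\epsilon T/C'^2\big),$$
which is at most $\epsilon T$ for large $C'$. Lemma 6 applies.

*Lower bound.* Take $f=0$ and any plan with $|\mu|\le T$. Let $n$ be the least positive integer that is at least the mass of $\mu$ off the loops. Then $P_f(\mu)\ge\lambda(n-1)$. With $s=\max_x\sigma_\mu(x,x_f)$, every edge has $\tau_\mu\le2s$.

For the matrix $A'$ of any $n$ comparisons, monotonicity and concavity of $\ln\det$ give
$$\ln\det(I+A')\le\ln\det(I+A_\mu)+4ns^2.$$
Apply $\ln(1+a)\le(1+\ln(1+a))\frac a{1+a}$ to the eigenvalues of $A_\mu$, which are at most $4n$. This gives
$$\ln\det(I+A_\mu)\le\big(1+\ln(1+4n)\big)\sum_e\mu_e\tau_\mu(e)^2=O(Lns^2).$$
So $s=\Omega\big(\sqrt{\bar\gamma_n/(nL)}\big)$. Substituting in (4) proves the claim. ∎

For Theorem 2 we use three standard facts. Constants may now depend on the class and the cost.

**(F1)** Each of the three classes is compact in the sup norm and uniformly Hölder continuous of some positive order. On any cube of side $s$, each member is within $C_0s^\nu$ of a polynomial of degree at most $\nu$.

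**(F2)** Each class contains a positive constant. For some $\kappa_0>0$ and all $\delta\le1$ and $\xi$, it also contains the bump $\kappa_0\delta^\nu\chi((x-\xi)/\delta)$. Here $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)^D$, with $\chi(0)=1$. The Hölder and pipeline classes contain the analogous bumps in $u$ alone.

For the kernels, (F1) and (F2) hold because the Matérn RKHS in $d$ variables is $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005). This space embeds in the Hölder–Zygmund space $B^\nu_{\infty,\infty}$ (Triebel, 1983), and the RKHS of a sum of kernels is the sum of their RKHSs.

**(F3)** A semialgebraic set of dimension $d$ inside a ball of radius $s\ge\delta$ can be covered by $O((s/\delta)^d)$ balls of radius $\delta$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5).

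**Lemma 7.** *Assume (F1) and a symmetric cost. Let $E$ be a finite set of edges, covered by $n$ products $Q\times Q'$ of cubes of side $\delta$. Suppose that $\bar\Delta_f+c+\epsilon\le p$ on $E$. Then some plan has $P_f(\mu)+\epsilon|\mu|=O(np\,\delta^{-2\nu})$ and $\sigma_\mu=O(\delta^\nu)$ on $E$.*

*Proof.* Within one product, an edge $(z,z')$ defines the functional $(G,G')\mapsto G(z)-G'(z')$ on pairs of polynomials of degree at most $\nu$. These functionals span a space of bounded dimension. Choose among them a basis of maximal volume. By Cramer's rule, each of the functionals is a combination of the basis with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

Give weight $\delta^{-2\nu}$ to each basis edge and to its reversal. If $h\in\mathcal F$ and $\mathcal E_\mu(h)\le1$, then $|\nabla h|\le\delta^\nu$ on the basis edges. Replacing $h$ by its polynomial approximations on $Q$ and $Q'$ changes each difference by at most $2C_0\delta^\nu$. Hence $|\nabla h|=O(\delta^\nu)$ on all of $E$. ∎

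**Proof of Theorem 2, upper bounds.** Restrict play to a product grid of mesh $T^{-C_1}$. Take $C_1$ large enough that rounding changes each function by at most $1/T$, and that the mesh is below every $\delta$ used here. This adds at most $1$ to the regret, and $\ln K=O(L)$. It remains to bound $\mathcal C_T$ on the grid.

Fix $f$, $\epsilon\ge1/T$ and a level $r$ of Lemma 6. Choose a dyadic $\delta$ with $\delta^\nu\asymp r/L^2$. We connect each grid point with $\Delta_f\le r$ to $x_f$ by $O(L)$ edges, taken from $O(L)$ families, and apply Lemma 7 to each family. The resulting width is $O(L\delta^\nu)$, which is at most $r/2$ for large $T$.

Let $\vartheta=\min\{\beta,\nu\}$ in case (a) and $\vartheta=\min\{D_0,\nu\}$ in case (b). We claim that every family has
$$np=\tilde O(\delta^{\vartheta-D}).\tag{12}$$
Given (12), the left side of (11) is $\tilde O(\epsilon^{-2-(D-\vartheta)/\nu})$. So (11) holds for some $\epsilon=\tilde O(T^{-\nu/(3\nu+D-\vartheta)})$, and Theorem 1 gives regret $\tilde O(T^{\mathsf r(\vartheta)})$.

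*Case (a).* In each dyadic cube of side $s\in[\delta,1]$ that contains a grid point with $\Delta_f\le r$, choose one such point as representative. Choose $x_f$ for the whole cube. Link each point to the representative of its $\delta$-cube, and each representative to that of the parent cube. The family at scale $s$ has $n=O(s^{-D})$ and $p=O(r+s^\beta)$. Since $\beta\le D$, (12) follows.

*Case (b).* We keep $u$ fixed until the last link. For each closed dyadic cube $Q=U\times U'$ of side $s\in[\delta,1]$, let $G_Q$ approximate $f$ as in (F1). For $u\in U$, let $v_Q(u)$ be the lexicographically first minimizer of $G_Q(u,\cdot)$ on $U'$.

Let $x=(u,v)$ have $\Delta_f(x)\le r$, and take nested dyadic cubes $Q_\delta\subset Q_{2\delta}\subset\dots\subset Q_1$ containing $x$. Use the chain
$$x\to(u,v_{Q_\delta}(u))\to(u,v_{Q_{2\delta}}(u))\to\dots\to(u,v_{Q_1}(u))\to x_f,$$
with its points rounded to the grid. Rounding leaves $u$ unchanged, so only the last link has a movement cost. By the minimizing property, the point at scale $s$ has $\Delta_f\le r+2C_0s^\nu+1/T=\tilde O(s^\nu)$.

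The first links have $n=O(\delta^{-D})$ and $p=\tilde O(\delta^\nu)$.

The links from a cube $Q$ of side $s$ to its parent $Q^+$ lie, before rounding, in
$$\{(u,v_Q(u),u,v_{Q^+}(u)):u\in U\}.$$
This set is defined by a first-order formula of fixed size in polynomials of bounded degree. By the Tarski–Seidenberg theorem, it is semialgebraic with complexity bounded independently of $f$ and $Q$. It is a graph over $U$, so it has dimension $D_1$, and its diameter is $O(s)$. By (F3), it meets $O((s/\delta)^{D_1})$ products of dyadic $\delta$-cubes. Rounding changes this count by at most a constant factor. Summing over the $s^{-D}$ cubes gives
$$np=\tilde O\big(\delta^{-D_1}s^{\nu-D_0}\big)=\tilde O\big(\delta^{D_0-D}+\delta^{\nu-D}\big).$$

The last links have $p=O(1)$ and, by (F3) again, $n=O(\delta^{-D_1})$. This proves (12). ∎

**Proof of Theorem 2, lower bounds.** By Lemma 4 on the cube, it suffices to bound (4) from below at $f=0$. Fix a plan $\mu$ with $|\mu|\le T$ and a dyadic $\delta\le1/2$.

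As in Scarlett et al. (2017), take $\delta^{-d}$ bumps $h_i$ from (F2) with disjoint supports. Here $d=D$, or $d=D_1$ for bumps in $u$. Let $|e|$ be the length of an edge in these $d$ coordinates. The endpoints of an edge meet at most two supports, so
$$\sum_i\mathcal E_\mu(h_i)\le C\delta^{2\nu}\int\min\{1,|e|/\delta\}^2\,d\mu(e).\tag{13}$$
Suppose the left side is at most $\delta^{-d}/4$. Then at least two bumps have energy at most $1$, and one of them vanishes at $x_f$. Consequently, one of two alternatives holds:

- the second term of (4) is at least $\kappa_0T\delta^\nu$; or
- the integral in (13) is $\Omega(\delta^{-d-2\nu})$.

We apply this three times.

1. Take $d=D$. The integral is at most $T$. Choosing $\delta$ to be a small multiple of $T^{-1/(2\nu+D)}$ excludes the second alternative, so $\mathcal C_T=\Omega(T^{\mathsf r(\nu)})$.
2. In case (a), take $d=D$. The integral is $O(\delta^{-\beta}P_f(\mu))$, so $\mathcal C_T=\Omega(\min\{T\delta^\nu,\delta^{\beta-D-2\nu}\})$. Choosing $\delta\asymp T^{-1/(3\nu+D-\beta)}$ gives $\Omega(T^{\mathsf r(\beta)})$.
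3. In case (b), take $d=D_1$. Every edge that changes $u$ has cost bounded below, so the integral is $O(P_f(\mu))$. Choosing $\delta\asymp T^{-1/(3\nu+D_1)}$ gives $\Omega(T^{\mathsf r(D_0)})$.

Since $\mathsf r$ is decreasing, the larger of the applicable bounds is the stated rate. For the Matérn class under the modular cost, the first bound suffices when $D_0\ge\nu$, and the third applies when $D_0=0$. ∎
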